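# The Sample Complexity of Spectrally Normalized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to subpolynomial factors, how many samples are needed to learn ReLU networks whose weight matrices have spectral norm at most one. For $L$ hidden layers of width $h$ and excess risk $\epsilon$, the answer was known to lie between $\Omega(h/\epsilon^2)$ and $\tilde O(Lh^2/\epsilon^2)$. We prove a lower bound of $Lh^{2-o(1)}/\epsilon^2$ for every $L\ge2$ and every $\epsilon$ below a threshold $h^{-o(1)}$. Counting parameters is therefore essentially optimal, although every network in the class is $1$-Lipschitz. The bound applies to arbitrary learners and, from three hidden layers on, only requires an input dimension logarithmic in the number of parameters.

## 1 Introduction

Spectral normalization bounds the operator norm of each weight matrix of a neural network. It is used to stabilize generative models (Miyato et al., 2018), to improve robustness (Cissé et al., 2017) and to build invertible architectures (Behrmann et al., 2019). The product of these norms is also the leading factor in widely used generalization bounds (Bartlett et al., 2017; Neyshabur et al., 2018). The underlying class, denoted by $\mathcal N(d,h,L)$, consists of the functions

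$$
f(x)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1x)\big),\qquad \|W_j\|\le1,\tag{SN}
$$

on the unit ball of $\mathbb R^d$. Here $\sigma$ is the ReLU, $\|\cdot\|$ is the operator norm, each hidden layer has at most $h\ge d$ neurons, and the output is scalar. By homogeneity, other norm bounds only rescale the class.

The statistical value of this constraint is understood for one hidden layer. When $d=h$, the sample complexity is of order $h/\epsilon^2$, far below the parameter count $h^2$ (Golowich et al., 2018; Vardi et al., 2022). For deeper networks, the best upper bound is $\tilde O(Lh^2/\epsilon^2)$, while, to our knowledge, the best lower bound is still $\Omega(h/\epsilon^2)$. Bartlett et al. (2017) ask for better lower bounds, and Vardi et al. (2022) leave open both the case of deeper networks and the role of the input dimension.

We show that the upper bound has the correct exponents in both depth and width. The difficulty is that no layer of (SN) can amplify a signal. A typical weight has size at most $h^{-1/2}$, and losing a constant factor at each layer would make the output exponentially small in $L$. We address the first obstacle by storing labels in an error-correcting code that a shallow network can decode. We address the second with a memory in which each input loses amplitude at only one layer.

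Section 2 states the main results, and Section 3 describes the construction. In Section 4, we derive consequences for norm-based bounds and for the input dimension. Proofs are given in the appendix.

**Related work on generalization under spectral constraints.** On $\mathcal N(d,h,L)$, the bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) give $\tilde O(L^3h^2/\epsilon^2)$ samples. Covering the parameters gives $\tilde O(Lh^2/\epsilon^2)$ (Li et al., 2018; Long and Sedghi, 2020). The closest lower bounds are those of Golowich et al. (2018) and Vardi et al. (2022), which are linear in the width and do not grow with the depth. Lower bounds on the VC dimension (Bartlett et al., 2019) do exceed the parameter count. However, they rely on bit extraction, and do not give useful margins after normalization. Appendix A discusses further work and the origin of the ideas that we use.

## 2 A Sharp Rate for Spectrally Normalized Networks

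Throughout, $C$ and $c_0$ denote positive absolute constants that may change between statements, and logarithms are natural unless indicated. We write

$$
\Phi(h)=\exp\big(\sqrt{\log h\,\log\log h}\big)=h^{o(1)}.
$$

### 2.1 Complexity measures

A class **$\gamma$-shatters** points $x_1,\dots,x_M$ if, for every $y\in\{\pm1\}^M$, it contains a function $f$ with $y_if(x_i)\ge\gamma$ for all $i$. The worst-case Rademacher complexity and the minimax excess risk of $\mathcal N=\mathcal N(d,h,L)$ are

$$
\mathcal R_m=\sup_{x_1,\dots,x_m}\mathbb E\sup_{f\in\mathcal N}\frac1m\sum_{i=1}^m\varepsilon_if(x_i),
\qquad
\mathcal E_m=\inf_{\hat f}\sup_{\mathbb P}\Big(\mathbb E|\hat f(x)-Y|-\inf_{f\in\mathcal N}\mathbb E|f(x)-Y|\Big).
$$

The $\varepsilon_i$ are independent uniform signs, and $\mathbb P$ ranges over laws of $(x,Y)$ with $\|x\|\le1$ and $|Y|\le1$. The estimator $\hat f$ uses $m$ independent samples. It may be randomized and need not belong to $\mathcal N$.

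### 2.2 Shattering and minimax rate

Our first result says that normalized networks can fit almost one arbitrary label per parameter, with an almost constant margin.

**Theorem 2.1 (Shattering).** *There is a constant $C$ for which the following holds. Assume either that $L\ge3$ and $C\log(Lh)\le d\le h$, or that $L=2$ and $d=h\ge C$. Then:*

- *(a) $\mathcal N(d,h,L)$ $\gamma$-shatters at least $Lh^2/\Phi(h)^C$ points, with $\gamma=\Phi(h)^{-C}$.*
- *(b) For every $\alpha\in(0,1)$ and $h\ge h_0(\alpha)$, it $\gamma$-shatters at least $Lh^{2-\alpha}$ points, with $\gamma=(\log h)^{-C/\alpha}$.*

The number of points is linear in $L$, and the margin does not depend on $L$. Together with the known covering argument, this determines the minimax rate.

**Theorem 2.2 (Minimax rate).** *Under the assumptions of Theorem 2.1, for every $m\ge Lh^2$,*

$$
\Phi(h)^{-C}\sqrt{\frac{Lh^2}{m}}\ \le\ \mathcal E_m\ \le\ 2\mathcal R_m\ \le\ C\sqrt{\frac{Lh^2\log(2L)}{m}}.
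$$

In particular, for $\epsilon<\Phi(h)^{-C}$, reaching excess risk $\epsilon$ requires $Lh^{2-o(1)}/\epsilon^2$ samples, and $O(Lh^2\log(2L)/\epsilon^2)$ samples suffice. The condition $L\ge2$ is necessary. For $L=1$, we have $\|W_1\|_F\le\sqrt d$, and hence $\mathcal R_m\le C\sqrt{d/m}$ (Golowich et al., 2018). Both theorems are proven in Appendix D.

## 3 Methods for Storing and Reading Labels

In this section, a *network* is a map of the form (SN) with arbitrary matrices and a possibly vector-valued output. Its *depth* is its number of hidden layers. Its *cost* is the product of the operator norms of its matrices, which bounds its Lipschitz constant. Dividing a network by its cost normalizes it, so our goal is to output the labels at a small cost.

Each point to be shattered has an address $(\tau,a,b)$, made of a table $\tau$, a column $a$ and a position $b$. The construction has three components:

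1. **Encoding.** Each column stores $h^{1-o(1)}$ labels as a codeword, and each table is embedded in a matrix with orthonormal columns.
2. **Memory.** One layer per table retrieves column $a$ of table $\tau$, at a cost independent of the number of tables.
3. **Decoding.** Two layers, shared by all tables, extract position $b$.

### 3.1 From labels to flat isometries

Let $q\ge8$ be a power of two, let $r\ge1$, and set $n=q^r=2^\mu$. We identify the additive group of $\mathbb F_q^r$ with $\mathbb F_2^\mu$ and use it to index coordinates of $\mathbb R^n$. Let $\chi_a(\xi)=(-1)^{a\cdot\xi}$ be its characters. The matrix $H$ with columns $\chi_a/\sqrt n$ is symmetric and orthogonal.

A *random codeword* is the vector $c\in\{\pm1\}^n$ given by $c(u)=(-1)^{\operatorname{Tr}P(u)}$. Here $P$ is a uniformly random polynomial on $\mathbb F_q^r$ of total degree at most $q-2$, and $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. A *punctured line* is a set $\{\zeta u:\zeta\in\mathbb F_q\setminus\{0\}\}$ with $u\neq0$. We recall standard properties of this Reed–Muller code.

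**Lemma 3.1 (Codewords).** *A random codeword has the following properties.*

- *(i) For every $b$ and every punctured line $\ell$, $c(b)=\prod_{u\in\ell}c(b+u)$.*
- *(ii) Its coordinates are uniform and $4$-wise independent.*
- *(iii) There is a fixed set $I$ of $k\ge n/(2r)^r$ positions such that $(c(b))_{b\in I}$ is uniform on $\{\pm1\}^I$.*

The labels will be the values on $I$. The next lemma puts a table of codewords in the form required by the memory.

**Lemma 3.2 (Flat isometries).** *Let $G\in\mathbb R^{n\times n}$ have columns $c_a/\sqrt n$, where the $c_a$ are independent random codewords. Set $K=\sqrt{\log(1000n)}$ and $\lambda=2\sqrt{\log(4n^2)}$. Then $\|G\|\le K$ with probability at least $0.999$. On this event, there is a matrix $U\in\mathbb R^{2n\times n}$ with orthonormal columns, upper block $G/K$, and entries at most $\lambda/\sqrt{2n}$ in absolute value.*

### 3.2 A memory with depth-independent cost

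For $T\ge1$, let $s=\lceil64\log(2T)\rceil$. Fix vectors $v_1,\dots,v_T\in\{\pm1/\sqrt s\}^s$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. They exist because a random pair violates this condition with probability at most $2e^{-s/32}$. The vector $v_\tau$ is the address of table $\tau$.

**Proposition 3.3 (Memory).** *Let $U_1,\dots,U_T\in\mathbb R^{w\times n}$ have orthonormal columns and entries at most $\lambda/\sqrt w$ in absolute value. There is a network of depth $T$, width $4w+2s+w'+1$ and cost at most $1$ that maps*

$$
\Big(3,\ v_\tau,\ \frac{e_a}{5\lambda},\ p\Big)\ \longmapsto\ \Big(\frac{U_\tau e_a}{10\lambda},\ p\Big)
$$

*for every $\tau\le T$, every basis vector $e_a\in\mathbb R^n$ and every nonnegative $p\in\mathbb R^{w'}$.*

Layer $l$ splits the signal into two branches and then recombines them. If $l\ne\tau$, all preactivations are nonnegative, and the signal is restored exactly. If $l=\tau$, the ReLU deletes one branch, and recombination moves half of the amplitude into an output register. The vector $p$ is side information carried along for later use.

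### 3.3 Decoding a position

Reading the coordinate $c(b)$ directly from the unit vector $c/\sqrt n$ would cost $\sqrt n$. Instead, we average the identity of Lemma 3.1(i) over all punctured lines, which uses almost every coordinate equally. We first show that many small parities can be computed together.

**Lemma 3.4 (Parities).** *Let $\kappa\ge1$ be an integer and let $S_1,\dots,S_J\subset\{1,\dots,N\}$ have size at most $\kappa$. Assume that each element lies in at most $\kappa J/N$ of these sets. There is a network of depth $1$, width $\kappa J+1$ and cost at most $C\kappa^2$ that maps*

$$
\Big(1,\frac z{\sqrt N}\Big)\ \longmapsto\ \frac1{\sqrt J}\Big(\prod_{u\in S_j}z_u\Big)_{j\le J}\qquad\text{for all }z\in\{\pm1\}^N.
$$

The relevant parities depend on $b$, and the width does not allow separate neurons for each $b$. We therefore translate the codeword by $b$ inside the network. In the Fourier domain, this translation is a coordinatewise change of sign, which one layer can approximate.

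**Proposition 3.5 (Decoder).** *There is a network $\mathrm{Dec}$ of depth $2$, width at most $5n$ and cost at most $Cq^4$ such that, for every $b$, a random codeword satisfies*

$$
\Pr\Big[c(b)\cdot\mathrm{Dec}\big(1,\ c/\sqrt n,\ \chi_b/\sqrt n\big)\ge\tfrac12\Big]\ge0.995.
$$

### 3.4 Shattering guarantees

The three components yield a network that fits most of a random labeling. A counting argument then gives exact shattering of a subset.

**Proposition 3.6.** *Let $h\ge C(n\mu+s)$, and assume one of the following:*

- *$L\ge T+3$ and $d\ge1+s+2\mu$;*
- *$T=1$, $L\ge3$ and $d\ge1+s+2\mu$;*
- *$T=1$, $L\ge2$ and $d\ge2n+1$.*

*Then $\mathcal N(d,h,L)$ $\gamma$-shatters at least $Tn^2/(10(2r)^r)$ points, with $\gamma=c_0/(q^4\mu^3)$.*

A larger field improves the rate of the code but reduces the margin. The two parts of Theorem 2.1 correspond to two choices of $q$.

## 4 Applications

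We give two consequences of the construction, concerning the form of norm-based bounds and the input dimension.

### 4.1 Limits of norm-based generalization bounds

Without the code, the memory already gives a linear dependence on depth at a constant margin.

**Proposition 4.1 (Constant margin).** *If $h\ge C$ and $2\le L\le2^{c_0h}$, then $\mathcal N(h,h,L)$ $c_0$-shatters at least $c_0Lh$ points.*

Under Frobenius constraints, Golowich et al. (2018) remove the dependence on depth by accepting a slower rate in $m$. Under spectral constraints, no such trade is possible, for either depth or width.

**Corollary 4.2.** *Suppose that there are constants $A,\rho>0$ and $\alpha,\beta\ge0$ such that $\mathcal R_m\le(AL^\alpha h^\beta/m)^\rho$ for $\mathcal N(h,h,L)$ and all $L,h,m$. Then $\alpha\ge1$ and $\beta\ge2$.*

The same argument applies to the bound of Neyshabur et al. (2018), whose sample complexity scales as $h\sum_j\|W_j\|_F^2$ at fixed depth. Since $\|W_j\|_F^2\le h$, the leading factor $h$ cannot be replaced by $h^{1-\delta}$ for any $\delta>0$. This holds already for two hidden layers, and for any polynomial dependence on $1/\epsilon$.

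### 4.2 Dependence on the input dimension

For one hidden layer, $O(d/\epsilon^2)$ samples suffice at any width. For $L\ge3$, Theorem 2.2 shows that decreasing $d$ from $h$ to $C\log(Lh)$ changes the rate by at most a subpolynomial factor.

At a constant margin, Proposition 4.1 with $h=d$ and $L=\lfloor2^{c_0d}\rfloor$ gives $2^{\Omega(d)}$ shattered points. Conversely, points that are $\gamma$-shattered by $1$-Lipschitz functions are $2\gamma$-separated, so there are at most $(1+1/\gamma)^d$ of them. When the depth is unrestricted, the shattering dimension at a small constant margin is thus $2^{\Theta(d)}$, as for the class of all $1$-Lipschitz functions.

## 5 Discussion and concluding remarks

We have shown that spectrally normalized ReLU networks with at least two hidden layers have sample complexity $(Lh^2)^{1\pm o(1)}/\epsilon^2$ for small $\epsilon$. The saving of a factor $h$ that normalization provides for one hidden layer disappears with the second. Substantially better guarantees must therefore use other information, such as Frobenius norms, the data distribution or the training algorithm.

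Some gaps remain. Our bounds on the sample complexity differ by a factor $\Phi(h)^C\log(2L)$, whose first part comes mainly from the trade-off between rate and locality in the code. At a margin independent of $h$, we only place the shattering dimension between $\Omega(Lh)$ and $O(Lh^2\log(2L))$. We also do not determine the rate for exactly two hidden layers when $d$ is much smaller than $h$.

## A Additional Related Work

**Other constraints and activations.** Width-independent bounds hold when Frobenius norms are also controlled (Golowich et al., 2018; arXiv:2612.08890). Smooth activations allow better bounds than those known for the ReLU (Daniely and Granot, 2019; Vardi et al., 2022). Magen and Shamir (2023) obtain strong lower bounds when a linear layer is followed by a general Lipschitz function. In our setting, that function must itself be computed by a normalized network of width $h$.

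**Origin of the techniques.** Decoding polynomials along lines goes back to Beaver and Feigenbaum (1990), and decoders that use all coordinates evenly were studied by Katz and Trevisan (2000). Briët et al. (2012, 2017) connect locally decodable codes to the geometry of Banach spaces and to the failure of uniform convergence for smooth functions. The split, block and recombine mechanism of our memory is that of the interferometer of Elitzur and Vaidman (1993). The upper bound in Theorem 2.2 is known (Li et al., 2018; Long and Sedghi, 2020), and we prove it only for completeness.

## B Preliminary Results

We use two elementary facts about networks.

- Under composition, adjacent matrices merge. Depths add, the width is the larger of the two, and the cost is at most the product of the costs. Linear maps count as networks of depth zero.
- Let $f$ be a scalar network with cost at most $B$, input dimension at most $d$, width at most $h$ and depth between $1$ and $L$. Then $f/B\in\mathcal N(d,h,L)$. To see this, rescale the matrices by homogeneity, pad them with zeros, and insert identity layers after a ReLU.

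To carry signed vectors through a ReLU, we use the linear isometry

$$
E:\mathbb R\times\mathbb R^w\to\mathbb R^{2w},\qquad E(g,z)=\frac1{\sqrt2}\Big(\frac{g}{\sqrt w}\mathbf 1+z,\ \frac{g}{\sqrt w}\mathbf 1-z\Big),
$$

where $w$ is the dimension of $z$. Coordinatewise,

$$
E(g,z)\ge0\ \text{ if }\sqrt w\|z\|_\infty\le g,\qquad E(g,z)\le0\ \text{ if }\sqrt w\|z\|_\infty\le-g.\tag{1}
$$

**Lemma B.1 (From random labels to shattering).** *Let $x_1,\dots,x_M$ be points, with $M\ge3$. Let $y$ be uniform on $\{\pm1\}^M$, and let $f$ be a random member of a class, possibly dependent on $y$. If $\Pr[y_if(x_i)\ge\gamma]\ge0.99$ for every $i$, then the class $\gamma$-shatters at least $M/10$ of the points.*

*Proof.* Call $\{i:y_if(x_i)<\gamma\}$ the error set. By Markov's inequality, its size is at most $M/50$ with probability at least $1/2$. Hence at least $2^{M-1}$ labelings admit a function with such an error set.

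The entropy bound on binomial sums gives

$$
\sum_{j\le M/50}\binom Mj\le2^{0.15M},\qquad\sum_{j\le M/10}\binom Mj\le2^{0.47M}.
$$

Some fixed set $S$ with $|S|\le M/50$ is therefore the error set for at least $2^{0.85M-1}$ labelings. These have at least $2^{0.83M-1}>2^{0.47M}$ distinct restrictions to the complement of $S$, and each restriction is realized with margin $\gamma$. By the Sauer–Shelah lemma, these restrictions shatter more than $M/10$ coordinates. ∎

## C Proofs for the Construction

### C.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* (i) We have $\sum_{\zeta\in\mathbb F_q}\zeta^j=0$ for $0\le j\le q-2$. Hence $\sum_\zeta P(b+\zeta u)=0$, which in characteristic two reads $P(b)=\sum_{\zeta\ne0}P(b+\zeta u)$. The claim follows since the trace is additive.

(ii) Given four distinct points, a product of three affine functions vanishes at any chosen three and not at the fourth. Since $q-2\ge3$, the four values of $P$ are independent and uniform. The trace maps uniform field elements to uniform bits.

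(iii) The monomials of total degree at most $q-2$ are linearly independent as functions. Their number is

$$
k=\binom{r+q-2}{r}\ge\frac{(q-1)^r}{r!}\ge\frac n{(2r)^r}.
$$

Choose $I$ to index $k$ linearly independent evaluation functionals. Then $P|_I$ is uniform on $\mathbb F_q^I$. ∎

*Proof of Lemma 3.2.* **Norm of the table.** We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $Z_a$ are independent positive semidefinite $n\times n$ matrices with $\|Z_a\|\le1$ and $\sum_a\mathbb EZ_a=\mathrm{Id}$, then $\Pr[\|\sum_aZ_a\|\ge t]\le n(e/t)^t$ for $t\ge1$.

By Lemma 3.1(ii), this applies to $Z_a=c_ac_a^\top/n$, whose sum is $GG^\top$. For $t=K^2\ge e^2$, the probability is at most $ne^{-t}=0.001$.

**Completion.** Assume $\|G\|\le K$ and set $S=(\mathrm{Id}-G^\top G/K^2)^{1/2}$. For every diagonal sign matrix $D$, the matrix

$$
U=\begin{pmatrix}G/K\\ HDS\end{pmatrix}
$$

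satisfies $U^\top U=\mathrm{Id}$, and its upper block satisfies the entry bound. The columns of $S$ have norm at most one. For uniformly random $D$, Hoeffding's inequality therefore shows that a given entry of $HDS$ exceeds $\lambda/\sqrt{2n}$ in absolute value with probability at most $2e^{-\lambda^2/4}=1/(2n^2)$. A union bound gives a suitable $D$. ∎

### C.2 Proof of Proposition 3.3

The vector $p$ is nonnegative, so identity blocks carry it through every layer. We omit it below and set $\eta=1/(5\lambda)$.

**State.** The state is $Z=(t,\nu,X,O,t',t'')$, where $t,t',t''$ are scalars, $\nu\in\mathbb R^s$ and $X,O\in\mathbb R^w$. Since $1^2+2^2+2^2=3^2$, a linear isometry maps the input to

$$
(1,\ v_\tau,\ \eta U_1e_a,\ 0,\ 2,\ 2).
$$

**One layer.** For $l\le T$, consider the unit vector $\pi_l=(1,-2v_l)/\sqrt5$, and define

$$
g=\langle\pi_l,(t,\nu)\rangle,\qquad(\tilde t,\tilde\nu)=(t,\nu)-g\pi_l,
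$$

$$
A_lZ=\Big(E\big(g,\tfrac{X+O}{\sqrt2}\big),\ E\big(t',\tfrac{X-O}{\sqrt2}\big),\ E(t'',\tilde\nu),\ \tilde t\Big)\in\mathbb R^{4w+2s+1}.
$$

The map $A_l$ is a linear isometry, so $A_l^\top A_l=\mathrm{Id}$. Step $l$ replaces $Z$ by $A_l^\top\sigma(A_lZ)$. Between steps $l$ and $l+1$, we multiply $X$ by $U_{l+1}U_l^\top$. All matrices of the resulting network have norm at most one.

If $A_lZ\ge0$, step $l$ leaves $Z$ unchanged. If the first block of $A_lZ$ is nonpositive and the others are nonnegative, then $\sigma(A_lZ)=A_lZ'$, where

$$
Z'=\Big(\tilde t,\ \tilde\nu,\ \frac{X-O}2,\ \frac{O-X}2,\ t',\ t''\Big).\tag{2}
$$

In this case, step $l$ returns $Z'$.

**Invariant.** We claim that, just before step $l$, we have $t'=t''=2$ and

$$
(t,\nu,X,O)=
\begin{cases}
\big(1,\ v_\tau,\ \eta U_le_a,\ 0\big)&\text{if }l\le\tau,\\[3pt]
\big(\tfrac65,\ \tfrac35v_\tau,\ \tfrac\eta2U_le_a,\ -\tfrac\eta2U_\tau e_a\big)&\text{if }l>\tau.
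\end{cases}
$$

This holds for $l=1$. Assume it for some $l$. In both cases, the entry bound gives

$$
\sqrt w\,\Big\|\frac{X\pm O}{\sqrt2}\Big\|_\infty\le\eta\lambda=\frac15.
$$

Moreover, $\sqrt5\,g=t-2\langle\nu,v_l\rangle$, so that

$$
\sqrt5\,g\in[\tfrac12,\tfrac32]\ \text{ if }l<\tau,\qquad
\sqrt5\,g=-1\ \text{ if }l=\tau,\qquad
\sqrt5\,g\in[\tfrac9{10},\tfrac32]\ \text{ if }l>\tau.
$$

In all cases $1/5\le|g|\le1$. It follows that $\tilde t\ge1-1/\sqrt5>0$ and $\sqrt s\|\tilde\nu\|_\infty\le1+2/\sqrt5\le2$. By (1), the last three blocks of $A_lZ$ are nonnegative. The first block is nonnegative if $l\ne\tau$ and nonpositive if $l=\tau$.

Thus step $l$ is the identity when $l\ne\tau$. When $l=\tau$, equation (2) gives

$$
(t,\nu,X,O)=\big(\tfrac65,\ \tfrac35v_\tau,\ \tfrac\eta2U_\tau e_a,\ -\tfrac\eta2U_\tau e_a\big).
$$

Since $U_{l+1}U_l^\top U_le_a=U_{l+1}e_a$, the invariant is preserved. After step $T$, the network outputs $-O=U_\tau e_a/(10\lambda)$. ∎

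### C.3 Proofs of Lemma 3.4 and Proposition 3.5

*Proof of Lemma 3.4.* For every integer $m\in[0,\kappa]$,

$$
(-1)^m=1-2\sigma(m)+4\sum_{i=1}^{\kappa-1}(-1)^{i-1}\sigma(m-i).\tag{3}
$$

On input $(t,x)$, use one neuron with preactivation $t$. For each $j\le J$ and $0\le i<\kappa$, use one more with preactivation

$$
\frac1{\sqrt J}\Big(t\big(\tfrac{|S_j|}2-i\big)-\frac{\sqrt N}2\sum_{u\in S_j}x_u\Big).
$$

At $(1,z/\sqrt N)$, this equals $(m_j-i)/\sqrt J$, where $m_j$ counts the negative entries of $z$ in $S_j$. By (3), an output matrix of norm at most $1+4\sqrt\kappa$ returns the required vector.

It remains to bound the first matrix. Its column for $t$ has norm at most $\sqrt{1+\kappa^3}$. The incidence matrix of the sets has row sums at most $\kappa$ and column sums at most $\kappa J/N$, so its norm is at most $\kappa\sqrt{J/N}$. The block acting on $x$ therefore has norm at most $\kappa^{3/2}/2$, and the cost is $O(\kappa^2)$. ∎

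*Proof of Proposition 3.5.* **Translation.** Let $\Lambda\ge1$, and let $\operatorname{clip}$ be the coordinatewise projection onto $[-\Lambda,\Lambda]$. The map

$$
(t,x,x')\longmapsto\Big(\sigma(t),\ \tfrac12H\big(|\Lambda x'+Hx|-|\Lambda x'-Hx|\big)\Big)
$$

is a network of depth $1$, width $4n+1$ and cost at most $2\Lambda$, since $|u|=\sigma(u)+\sigma(-u)$.

For $\varepsilon=\pm1$, we have $|\Lambda\varepsilon+u|-|\Lambda\varepsilon-u|=2\varepsilon\operatorname{clip}(u)$. Set $\hat c=Hc$, and let $\odot$ denote the coordinatewise product. The network then sends $(1,c/\sqrt n,\chi_b/\sqrt n)$ to $(1,z/\sqrt n)$, where

$$
z=H\big(\chi_b\odot\operatorname{clip}(\hat c)\big).
$$

Without clipping, orthogonality of characters gives $H(\chi_b\odot\hat c)=c(b+\cdot)$. By Lemma 3.1(ii), $\mathbb E\,\hat c(\xi)^4\le3$ for every $\xi$. Since $(|u|-\Lambda)_+^2\le u^4/\Lambda^2$, we obtain

$$
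\mathbb E\,\frac{\|z-c(b+\cdot)\|^2}{n}=\frac1n\sum_\xi\mathbb E\big(|\hat c(\xi)|-\Lambda\big)_+^2\le\frac3{\Lambda^2}.\tag{4}
$$

**Averaging over lines.** There are $J=(n-1)/(q-1)\ge n/q$ punctured lines, and they are disjoint. Apply Lemma 3.4 to them, with $N=n$ and $\kappa=q$. Then take the inner product of the output with the unit vector $\mathbf 1/\sqrt J$. This gives a scalar network of width $qJ+1\le2n$ and cost at most $C_1q^2$, for an absolute constant $C_1\ge1$. By Lemma 3.1(i), it returns exactly $c(b)$ on the input $(1,c(b+\cdot)/\sqrt n)$.

**Error bound.** Let $\mathrm{Dec}$ be the composition of the two networks. The second is $C_1q^2$-Lipschitz, so (4) bounds the expected error by $\sqrt3C_1q^2/\Lambda$. Take $\Lambda=1000C_1q^2$. By Markov's inequality, the error exceeds $1/2$ with probability at most $0.005$. The total cost is $O(q^4)$. ∎

### C.4 Proof of Proposition 3.6

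**Labels.** Draw independent random codewords $c_{\tau,a}$ for $\tau\le T$ and $a\in\mathbb F_2^\mu$. For $b\in I$, give the address $(\tau,a,b)$ the label $c_{\tau,a}(b)$. By Lemma 3.1(iii), these $M=Tnk$ labels are independent and uniform.

Let $G_\tau$ have columns $c_{\tau,a}/\sqrt n$, and call table $\tau$ *good* if $\|G_\tau\|\le K$. For a good table, take $U_\tau$ from Lemma 3.2. Otherwise, form $U_\tau$ by stacking two copies of $H/\sqrt2$.

**Inputs.** Let $\bar a,\bar b\in\{\pm1\}^\mu$ be the sign encodings of $a$ and $b$. We use the unit vectors

$$
x_{\tau,a,b}=\tfrac12\big(1,\ v_\tau,\ \bar a/\sqrt\mu,\ \bar b/\sqrt\mu\big)\in\mathbb R^{1+s+2\mu},
$$

which do not depend on the codewords.

**Network in the first case.** We compose three stages.

1. Apply Lemma 3.4 to all $n$ subsets of $\{1,\dots,\mu\}$, with $N=\kappa=\mu$, once for $\bar a$ and once for $\bar b$. In parallel, carry $(1,v_\tau)$ as the nonnegative vector $E(1,v_\tau)$ and recover it with $E^\top$. After normalizing the first matrix of each of the three branches, we obtain a network of depth $1$ and cost $O(\mu^2)$. Its output is $(1,v_\tau,\chi_a/\sqrt n,\chi_b/\sqrt n)$.

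2. Since $H\chi_a/\sqrt n=e_a$, a linear map of norm $O(1)$ produces $(3,v_\tau,e_a/(5\lambda),p)$, with $p=E(1,\chi_b/\sqrt n)\ge0$. Apply Proposition 3.3 with $w=2n$.

3. Multiply the upper block of the retrieved column by $10\lambda K=O(\mu)$, and apply $E^\top$ to $p$. If table $\tau$ is good, this gives $(1,c_{\tau,a}/\sqrt n,\chi_b/\sqrt n)$. Apply $\mathrm{Dec}$.

The network has depth $T+3$, width $O(n\mu+s)$ and cost at most $B=Cq^4\mu^3$. Fix an address. By Lemma 3.2 and Proposition 3.5, the product of its label and the network's output is at least $1/2$ with probability at least $0.994$. Dividing by $B$ and applying Lemma B.1 proves the claim, with $\gamma=1/(2B)$.

**The other cases.** When $T=1$, replace the memory by the linear map $e_a\mapsto G_1e_a$ if the table is good, and by zero otherwise. Its norm is at most $K$, and its output goes directly to $\mathrm{Dec}$, giving depth $3$. If $d\ge2n+1$, use instead the inputs $(1,e_a,\chi_b/\sqrt n)/\sqrt3$. Stage 1 is then unnecessary, and the depth is $2$. The rest of the argument is unchanged. ∎

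## D Proofs of the Main Results

### D.1 Proof of Theorem 2.1

Take $T=\max\{1,L-3\}\ge L/4$. Let $C_2\ge1$ be the constant in the width condition of Proposition 3.6, and set $h'=h/(2C_2\log_2h)$. Given a power of two $q\in[8,h']$, let $r$ be the largest integer with $q^r\le h'$. Then

$$
n>h'/q,\qquad\mu\le\log_2h,\qquad C_2n\mu\le h/2.
$$

If the constant in the theorem is large enough, its assumptions force $h$ to be large and give $C_2s\le h/2$. They also give $d\ge1+s+2\mu$ when $L\ge3$, and $d\ge2n+1$ when $L=2$. Hence Proposition 3.6 applies.

Since $r\le\log h/\log q$ and $2r\le\log h$, the class $\gamma$-shatters $M$ points with

$$
M\ge\frac{c_0Lh^2}{q^2\log^2h}\exp\Big(-\frac{\log h\,\log\log h}{\log q}\Big),\qquad\gamma\ge\frac{c_0}{q^4\log^3h}.
$$

For (a), choose $q\in[\Phi(h),2\Phi(h))$. The exponential factor is at least $1/\Phi(h)$, and $\log h\le\Phi(h)$.

For (b), choose $q\in[(\log h)^{2/\alpha},2(\log h)^{2/\alpha})$. The exponential factor is at least $h^{-\alpha/2}$. For $h\ge h_0(\alpha)$, we also have $c_0/(q^2\log^2h)\ge h^{-\alpha/2}$. ∎

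### D.2 Proof of Theorem 2.2

**Lower bound.** We use Assouad's argument. Let $x_1,\dots,x_M$ be $\gamma$-shattered as in Theorem 2.1(a). Discarding points if necessary, assume $M\le Lh^2\le m$, and set

$$
\theta=\frac\gamma2\sqrt{\frac M{2m}}\le\frac12.
$$

Draw $y$ uniformly from $\{\pm1\}^M$. Under $\mathbb P_y$, the input is uniform on the $M$ points, and $Y\in\{\pm1\}$ has mean $\theta y_i$ at $x_i$. Clipping predictions to $[-1,1]$ does not increase the risk. A clipped predictor $f$ has risk $1-\frac\theta M\sum_iy_if(x_i)$, so the best risk in the class is at most $1-\theta\gamma$.

The laws of the sample for two vectors $y$ that differ in one coordinate have Kullback–Leibler divergence

$$
\frac mM\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{4m\theta^2}M.
$$

Conditioning on the other coordinates and applying Pinsker's inequality gives $\mathbb E[y_i\hat f(x_i)]\le\theta\sqrt{2m/M}=\gamma/2$ for every clipped estimator. Therefore

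$$
\mathcal E_m\ge\frac{\theta\gamma}2=\frac{\gamma^2}4\sqrt{\frac M{2m}},
$$

which is the stated bound after enlarging $C$.

**Upper bound.** Symmetrization and contraction, applied to empirical risk minimization, give $\mathcal E_m\le2\mathcal R_m$.

Replacing the matrices one at a time shows that two networks in the class differ by at most $\sum_j\|W_j-W_j'\|$ on the unit ball. Each matrix lies in the unit ball of a normed space of dimension at most $h^2$. For $\delta\le1$, the class thus has a uniform $\delta$-cover of size at most $(3(L+1)/\delta)^{(L+1)h^2}$. Dudley's entropy bound yields

$$
\mathcal R_m\le\frac C{\sqrt m}\int_0^1\sqrt{(L+1)h^2\log\frac{3(L+1)}\delta}\,d\delta\le C'\sqrt{\frac{Lh^2\log(2L)}m}.\qquad∎
$$

### D.3 Proofs of Proposition 4.1 and Corollary 4.2

*Proof of Proposition 4.1.* Let $T=L-1$, and let $n$ be the largest power of two not exceeding $h/10$. Consider the $Tn\ge Lh/40$ points $(1,v_\tau,e_a)/\sqrt3$, with arbitrary labels $y_{\tau,a}$.

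After a linear map of norm $O(1)$, apply Proposition 3.3 with

$$
U_\tau=H\operatorname{diag}(y_{\tau,\cdot}),\qquad w=n,\qquad\lambda=1,\qquad p=e_a.
$$

A further linear map of norm $10$ gives $u=y_{\tau,a}He_a$ and $u'=He_a$. One more layer, of width $4n$ and cost $2$, computes

$$
\frac{\|u'+u\|_1-\|u'-u\|_1}{2\sqrt n}=y_{\tau,a}.
$$

The depth is $L$ and the cost is $O(1)$. For $c_0$ small and $C$ large, the input dimension and the width $5n+2s+1$ are at most $h$. ∎

*Proof of Corollary 4.2.* If $M$ points are $\gamma$-shattered, then $\mathcal R_M\ge\gamma$. The assumed bound then gives $M\gamma^{1/\rho}\le AL^\alpha h^\beta$. Theorem 2.1(a), with $L=2$ and $h\to\infty$, forces $\beta\ge2$. Proposition 4.1, with $L=\lfloor2^{c_0h}\rfloor$ and $h\to\infty$, forces $\alpha\ge1$. ∎
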